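# Learning Reversible Dynamics in the Bradley-Terry Model from One Game per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time-varying Bradley-Terry model in which each of $N$ teams plays one game in each of $T$ rounds, so that no score is ever used twice. The score trajectories are bounded and i.i.d. with an unknown law, $T$ is fixed, and $N\to\infty$. Suppose that $T\ge4$, opponents are drawn at random, and scores follow a stationary reversible Markov chain with an injective transition operator. This covers every stationary reversible Markov process that is continuous in probability, with or without jumps. We prove that the whole law of the trajectories, up to a common shift, can be estimated consistently in almost linear time. We also construct a single procedure that, for every such law, asymptotically recovers each team's posterior and ranks as well as an oracle who knows the law. Without structural assumptions this is impossible: two laws can generate identical data and require different rankings. Prediction behaves differently. For every bounded law and every schedule, one predictor comes within $O((\log N)^{T+1}/\sqrt N)$ of the oracle's expected leave-one-out log loss. We do not claim polynomial running time for the two oracle-matching procedures.

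## 1 Introduction and Prior Work

### 1.1 The Time-varying Bradley-Terry Model with One Game per Round

In the time-varying version of the Bradley-Terry model [5], team $i$ has a score $\beta_i^{(t)}$ in round $t$, and

$$\mathbb P(i\text{ beats }j\text{ in round }t)=\sigma(\beta_i^{(t)}-\beta_j^{(t)}),\qquad \sigma(x)=\frac1{1+e^{-x}}.\tag{1}$$

State-space methods [9, 12] specify a parametric law for the evolution of the scores. Bong, Li and Shrotriya [3] propose to do without such a law. They penalize changes in the scores and tune the penalty by leave-one-out cross-validation (LOOCV). Their application is an NFL season, where a team plays once at each time point.

Their proposal raises a basic question: with data this sparse, what is lost by not knowing the dynamics? Individual scores cannot be estimated consistently from a few games. The natural benchmark is therefore an oracle who knows the law of the trajectories and computes the exact posterior from all games in the league.

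### 1.2 Learning the Dynamics

Consistency results for dynamic ranking [2, 4, 17] rely on smooth scores and on a growing number of games near each time point. For constant scores, the score distribution has been estimated when the number of games per team grows [16]. The closest work is by Diel, Le Corff and Lerasle [8] and by Le Corff, Lerasle and Vernet [18], who allow a bounded number of games. They also treat constant scores. The first of these papers bounds an excess likelihood risk and proposes empirical Bayes estimation of the scores, in the sense of Robbins [19], as a further goal. Cantwell and Moore [6] approximate static posteriors by belief propagation under a parametric prior.

Two obstacles arise in our setting. First, identification theorems for latent variables [1, 15] use several conditionally independent views, each rich enough to determine the law of the hidden state. Here the state is continuous, and a team's record has only $2^T$ possible values. Second, a consistent estimate of the prior need not give the oracle's posterior. That posterior couples all $N$ teams, and we assume no decay of correlations.

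We overcome the first obstacle with chains of wins through a team's opponents. We overcome the second by expressing posterior moments as predictions of games, which can be learned under any bounded law. We know of no earlier result that identifies nonparametric dynamics, or attains the oracle ranking under such dynamics, from one game per round.

Section 2 gives the model and Section 3 the main results. Section 4 constructs the estimators and Section 5 treats LOOCV. All proofs are in the Appendix.

## 2 Our Setting and the Oracle Benchmark

Fix $B>0$ and $T$, put $X=[-B,B]^T$, and let $N$ be even. A *schedule* $G$ consists of one perfect matching of the teams for each round. It is *random* if the matchings are independent and uniform.

The trajectories $\beta_i=(\beta_i^{(1)},\dots,\beta_i^{(T)})$ are i.i.d. with law $\mu$ on $X$, independently of $G$. Given $G$ and the trajectories, the outcomes $Y=(Y_e)$ of the $NT/2$ games are independent and follow (1). We write $y_i^{(t)}=1$ if team $i$ wins in round $t$, and $y_i^{(t)}=-1$ otherwise.

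Shifting all scores in a round does not change (1). We call $\mu$ *centered* if each coordinate has mean zero. The Wasserstein distance between laws on $X$, for the $\ell_1$ metric, is denoted by $W$. Constants $C$ depend only on $B$ and $T$.

The oracle knows $\mu$ and computes $\rho_i$, the law of $\beta_i$ given $(G,Y)$. Let $\bar\beta_i$ be its mean. We assess a ranking for round $t$ by the loss

$$N^{-2}\sum_{i,j}(\beta_j^{(t)}-\beta_i^{(t)})_+\,\mathbf 1\{i\text{ is ranked above }j\}.$$

Since $x_+-(-x)_+=x$, sorting by $\bar\beta_i^{(t)}$ minimizes the expected loss. The excess expected loss of any other ranking is its *regret*,

$$\mathrm{Reg}_t(\mu)=N^{-2}\sum_{i,j}\mathbb E_\mu\Big[(\bar\beta_j^{(t)}-\bar\beta_i^{(t)})_+\,\mathbf 1\{i\text{ is ranked above }j\}\Big].\tag{2}$$

Our main theorem uses two conditions.

**Condition (1).** Under $\mu$, the trajectory is a stationary reversible Markov chain. We write $\pi$ for its marginal law and $P$ for its transition operator, a self-adjoint contraction on $L^2(\pi)$.

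**Condition (2).** The operator $P$ is injective.

Both conditions hold for any stationary reversible Markov process that is continuous in probability and is sampled at equally spaced times. Indeed, its semigroup satisfies $\|P_{h/2}f\|^2=\langle f,P_hf\rangle$. Thus $P_1f=0$ forces $P_{2^{-k}}f=0$ for all $k$, and hence $f=0$.

Examples include stationary reflected diffusions with unknown drift and volatility, reversible jump processes, and constant scores. We assume no density, smoothness or slow variation.

## 3 Identifiability of the Dynamics and Optimal Ranking

**Theorem 3.1.** *Let $T\ge4$ and let the schedule be random. There are estimators $\hat\mu,\hat\rho_1,\dots,\hat\rho_N$, depending only on $B$ and $(G,Y)$, such that the following hold as $N\to\infty$ for every centered law $\mu$ on $X$ satisfying Conditions (1) and (2).*

1. *$\mathbb E_\mu W(\hat\mu,\mu)\to0$, and $\hat\mu$ can be computed in $N^{1+o(1)}$ operations.*
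2. *$N^{-1}\sum_i\mathbb E_\mu W(\hat\rho_i,\rho_i)\to0$.*
3. *For every round $t$, sorting by the round-$t$ means of the $\hat\rho_i$ gives $\mathrm{Reg}_t(\mu)\to0$.*

Four rounds of wins and losses therefore determine both the score distribution and the transition kernel. Part 2 concerns whole trajectories, so it includes the posterior law of a team's change between two rounds. By part 3, no method has asymptotically smaller ranking loss. This includes the penalized estimators of [3] with any penalty and any tuning.

The next theorem shows that some structure is necessary.

**Theorem 3.2.** *Let $T\ge3$ and fix a round $t$.*

1. *There are centered laws $\mu_0,\mu_1$ on $X$ that give $Y$ the same distribution on every schedule. Both satisfy Condition (1), and scores are constant under $\mu_0$. The $\mu_0$-oracle ranks teams with more total wins above teams with fewer. The $\mu_1$-oracle ranks all round-$t$ winners above all round-$t$ losers. For every schedule with $N\ge2T+2$, every ranking procedure has*
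$$\mathrm{Reg}_t(\mu_0)+\mathrm{Reg}_t(\mu_1)\ge 1/C.$$
2. *Let $\mu$ be centered, with a density on $X$ bounded above and away from zero. Then there is a centered law $\nu\ne\mu$ on $X$ that gives $Y$ the same distribution on every schedule.*

Part 1 shows that Condition (2) cannot be dropped from Theorem 3.1. Part 2 shows that, among unrestricted laws, identifiability fails far beyond this one example.

The convergence in Theorem 3.1(3) also cannot be uniform over all laws satisfying the two conditions. The operator $P$ of $\mu_1$ is a projection, so $\delta I+(1-\delta)P$ is injective for $0<\delta<1$. For fixed $N$, the regret under this chain tends to $\mathrm{Reg}_t(\mu_1)$ as $\delta\to0$.

## 4 Spectral Methods for Model Estimation

In this section $T\ge4$, and $\mu$ is centered and satisfies both conditions. Inner products are taken in $L^2(\pi)$. Define

$$Kf(x)=\int\sigma(x-z)f(z)\,\pi(dz),\qquad g=K1,\qquad Mf=gf,\qquad \Lambda=PKP.$$

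Thus $g(x)$ is the probability that a team with score $x$ beats a random opponent.

### 4.1 Winning Chains

For a round $s$, put $(s',s'')=(s+1,s+2)$ if $s\le T-2$, and $(s',s'')=(s-1,s-2)$ otherwise. Starting from $i_0=i$, let $i_l$ be the opponent of $i_{l-1}$ in round $s$ for odd $l$, and in round $s''$ for even $l$.

For a binary word $a=a_1\cdots a_n$, let $\chi(i,s,a)$ be the indicator that, for every $l\le n$:

- team $i_{l-1}$ beats team $i_l$ in the game just described;
- if $a_l=1$, then team $i_l$ also wins its game in round $s'$.

For the empty word $\emptyset$, set $\chi=1$.

Suppose that all teams involved are distinct. Then $\mathbb E[\chi(i,s,a)\mid\beta_i]=w_a(\beta_i^{(s)})$, where

$$w_\emptyset=1,\qquad w_a=KPM^{a_1}Pw_{a_2\cdots a_n}.$$

To see this, integrate out the scores of $i_1$ in rounds $s''$, $s'$ and $s$, in that order. Reversibility makes the formula the same in both directions of time. Put

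$$v_a=Pw_a=\Lambda M^{a_1}\cdots\Lambda M^{a_n}1.\tag{3}$$

The following lemma provides the rich view of a score that a team's own record lacks.

**Lemma 4.1.** *The linear span of the functions $v_a$ is dense in $L^2(\pi)$.*

### 4.2 Estimating the Dynamics

Take $N$ large, set $r=\lfloor\log\log\log N\rfloor$, and use words of length at most $r$. Let $\Phi$ map the coordinate vector $e_a$ to $v_a$. Define the matrices

$$\Gamma=\Phi^*\Phi,\qquad \bar M=\Phi^*M\Phi,\qquad \bar P=\Phi^*P\Phi.$$

We estimate their $(a,b)$ entries by averaging, over all teams $i$, the respective quantities

$$\chi(i,1,a)\chi(i,3,b),\qquad \chi(i,1,a)\mathbf 1\{y_i^{(2)}=1\}\chi(i,3,b),\qquad \chi(i,1,a)\chi(i,4,b).\tag{4}$$

When the teams involved are distinct, their expectations are $\langle v_a,v_b\rangle$, $\langle v_a,gv_b\rangle$ and $\langle v_a,Pv_b\rangle$, as required.

Set $J=(\Gamma+I/r)^{-1}$ and $R=\Phi J\Phi^*$. For bounded operators $O_1,\dots,O_n$,

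$$\langle1,O_1RO_2R\cdots RO_n1\rangle=e_\emptyset^\top(\Phi^*O_1\Phi)J(\Phi^*O_2\Phi)J\cdots J(\Phi^*O_n\Phi)e_\emptyset.\tag{5}$$

This follows the observable-operator approach to hidden Markov models [14]. Obtaining a Gram matrix by gluing mirror-image patterns is the idea behind reflection positivity [10].

For any law $\nu$ on $X$ and any $k\in\{0,1,\dots\}^T$, define

$$g_\nu^{(t)}(x)=\int\sigma(x-z_t)\,\nu(dz),\qquad \phi_k^\nu(x)=\prod_t g_\nu^{(t)}(x_t)^{k_t},\qquad m_k(\nu)=\int\phi_k^\nu\,d\nu.$$

We compare arrays by $d(m,m')=\sum_k2^{-|k|}\min\{1,|m_k-m_k'|\}$, where $|k|=\sum_tk_t$.

**Lemma 4.2.** *The map $\nu\mapsto m(\nu)$ is continuous and injective on centered laws.*

By the Markov property,

$$m_k(\mu)=\langle1,M^{k_1}PM^{k_2}P\cdots PM^{k_T}1\rangle.$$

Insert $R$ between consecutive factors, apply (5), and substitute the estimated matrices. Call the result $\hat m_k$. If the required inverse does not exist, replace it by zero.

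Fix increasing finite sets $\mathcal P_N$ of finitely supported centered laws. Choose them to have at most $\log N$ atoms in total, and to have a union that is dense among centered laws. Let $\hat\mu$ minimize $d(m(\nu),\hat m)$ over $\mathcal P_N$, with the sum truncated to $|k|\le r$.

### 4.3 Estimating the Posteriors

We first build one model that is nearly as likely as any true law. The construction uses the familiar devices of moment matching [11] and mixing over a net [23]. Write $p_\nu$ for the probability mass function of $Y$ under $\nu$, for a given schedule.

**Lemma 4.3.** *For every $T\ge1$ there is a finite set $\mathcal N$ of laws on $X$, depending only on $N,B,T$, with the following property. The mixture $q=|\mathcal N|^{-1}\sum_{\nu\in\mathcal N}p_\nu$ satisfies*
$$\log\frac{p_{\nu'}(y)}{q(y)}\le I_N:=C(\log N)^{T+1}$$
*for every law $\nu'$ on $X$, every schedule and every $y$.*

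Let $Q$ be the model that draws $\nu$ uniformly from $\mathcal N$ and then generates the league from $\nu$. In view of Theorem 3.2, we cannot rely on its posterior for the scores. We use only its predictions of games.

Fix a team $c$, a round $t$, a sign $y$, and words $a,b$, with $a=\emptyset$ if $t=1$ and $b=\emptyset$ if $t=T$. Consider the event

$$\chi(c,t-1,a)=1,\qquad y_c^{(t)}=y,\qquad \chi(c,t+1,b)=1.\tag{6}$$

Let $h^\nu_{t,a,b}(z,y)$ be its probability when the teams involved are distinct, the round-$t$ opponent of $c$ has score $z$, and the other trajectories are independent with law $\nu$. If $S_{z,y}$ denotes multiplication by $\sigma(y(\cdot-z))$, then

$$h^\mu_{t,a,b}(z,y)=\langle v_a,S_{z,y}v_b\rangle.$$

Now let $z\in X$ and $y\in\{\pm1\}^T$, and abbreviate $S_t=S_{z_t,y_t}$. The unnormalized posterior moment of a team with results $y$ against scores $z$ is

$$\begin{aligned}F_k(z,y)&=\int\phi_k^\mu(x)\prod_t\sigma(y_t(x_t-z_t))\,\mu(dx)\\&=\langle1,(S_1M^{k_1}P)\cdots(S_{T-1}M^{k_{T-1}}P)M^{k_T}S_T1\rangle.\end{aligned}$$

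Insert $R$ between all consecutive factors. By (5), the result has the form

$$F_k^r(z,y)=\sum_\alpha A_k(\alpha)H_\alpha^\mu(z,y),\qquad H_\alpha^\nu(z,y)=\prod_th^\nu_{t,a_t,b_t}(z_t,y_t).\tag{7}$$

Here $\alpha=(a_t,b_t)_{t\le T}$ ranges over tuples of words of length at most $r$ with $a_1=b_T=\emptyset$. Each $A_k(\alpha)$ is a polynomial in the entries of $J,\bar M,\bar P$. Substituting their estimates gives $\hat A_k(\alpha)$.

The estimator for team $i$ is constructed as follows.

1. Draw teams $c_1,\dots,c_T$ independently and uniformly. For each $t$, follow all non-backtracking paths of at most $r+1$ games from $c_t$ whose first game is not in round $t$. Let $U$ be the set of all teams reached, including the $c_t$.
2. Retain the games that involve no team in $U\cup\{i\}$. Call their outcomes $Y^\circ$.
3. For a tuple $u$ of $T$ teams, define
$$Z_\alpha^Q(u,y)=\mathbb E_Q\big[H_\alpha^\nu\big((\beta_{u_t}^{(t)})_t,y\big)\,\big|\,Y^\circ\big].$$
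Taking $u_t$ to be the round-$t$ opponent of $i$, put $\hat\Psi_k=\sum_\alpha\hat A_k(\alpha)Z_\alpha^Q(u,y_i)$.
4. Choose a law $\rho$ on $X$ minimizing the $d$-distance between $(\int\phi_k^{\hat\mu}d\rho)_k$ and $(\hat\Psi_k/\hat\Psi_0)_k$. Set the ratios to zero if $\hat\Psi_0=0$.
5. Average $\rho$ over the draws in step 1 to obtain $\hat\rho_i$.

## 5 LOOCV without Assumptions on the Dynamics

A leave-one-out predictor assigns to each game $e$ a distribution $f_e(\cdot\mid Y_{-e})$ based on the other games. The criterion recommended in [3] is

$$\mathrm{nll}(f)=-\frac2{NT}\sum_e\log f_e(Y_e\mid Y_{-e}).$$

The mixture $q$ defines such a predictor through its conditional distributions.

**Theorem 5.1.** *For every $T\ge1$, every schedule and every law $\mu$ on $X$,*
$$\mathbb E_\mu\,\mathrm{nll}(q)\le\min_f\mathbb E_\mu\,\mathrm{nll}(f)+C\frac{(\log N)^{T+1}}{\sqrt N}.$$
*The minimum is over all leave-one-out predictors, including those that know $\mu$.*

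Thus the LOOCV criterion can be optimized asymptotically without either condition of Section 2. A good value of it does not, however, certify a good ranking. The two laws in Theorem 3.2(1) give every predictor the same expected loss, although one calls for pooling the season and the other for relying first on the current game.

## 6 Conclusion

For bounded i.i.d. trajectories and one game per round, ignorance of the dynamics has no asymptotic cost for leave-one-out prediction, but it can have a fixed cost for ranking. That cost vanishes for stationary reversible Markov scores with an injective transition operator, given at least four rounds of random opponents.

The results concern a fixed season length and a growing league. We give no rate in Theorem 3.1, and no polynomial-time algorithm for $q$ or $\hat\rho_i$. Identification of general nonreversible or nonstationary Markov dynamics is left open.

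## 7 Appendix

Throughout, $L=T^{r+4}$. Since $L=o(\log N)$, we have $C^L=N^{o(1)}$ for every constant $C>1$.

### 7.1 Estimation of the Dynamics

#### 7.1.1 Proof of Lemma 4.1

We first show that $K$ is injective. We have $\sigma(x-z)=e^x/(e^x+e^z)$, so $Kf=0$ implies

$$0=\iint\frac{f(x)f(z)}{e^x+e^z}\,\pi(dx)\pi(dz)=\int_0^\infty\Big(\int e^{-se^x}f(x)\,\pi(dx)\Big)^2ds.$$

Uniqueness of Laplace transforms gives $f=0$. By Condition (2), $\Lambda=PKP$ is also injective.

Let $V$ be the closed span of the $v_a$. By (3),

$$1\in V,\qquad \Lambda V\subset V,\qquad \Lambda MV\subset V.$$

Let $\Pi$ be the projection onto constants. The identity $\sigma(x)+\sigma(-x)=1$ gives $K+K^*=\Pi$. Since $P$ is self-adjoint and fixes constants, $\Lambda+\Lambda^*=\Pi$. Hence $\Lambda^*V\subset V$, which means that $\Lambda V^\perp\subset V^\perp$.

Take $v\in V$ and write $Mv=v'+f$, with $v'\in V$ and $f\in V^\perp$. Then $\Lambda f=\Lambda Mv-\Lambda v'$ belongs to both $V$ and $V^\perp$. It is therefore zero, and so $f=0$.

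Thus $MV\subset V$, and $V$ contains every polynomial in $g$. The function $g$ is continuous and strictly increasing, so these polynomials are dense in $C[-B,B]$. Hence $V=L^2(\pi)$. ∎

#### 7.1.2 Proof of Lemma 4.2

The functions $g_\nu^{(t)}$ are Lipschitz, and $\|g_\nu^{(t)}-g_{\nu'}^{(t)}\|_\infty\le W(\nu,\nu')/4$. This gives continuity.

Suppose that $m(\nu)=m(\nu')$. Moments determine laws on $[0,1]^T$, so $(g_\nu^{(t)}(x_t))_t$ under $\nu$ has the same law as $(g_{\nu'}^{(t)}(x_t))_t$ under $\nu'$.

Fix $t$, and let $(\xi,\xi')$ be the quantile coupling of the two $t$-th marginals. Both transformations are continuous and increasing, so $g_\nu^{(t)}(\xi)=g_{\nu'}^{(t)}(\xi')$ almost surely. Take two independent copies and put $D_l=\xi_l-\xi_l'$. Exchanging the copies shows that

$$\mathbb E\big[(\sigma(\xi_1-\xi_2)-\sigma(\xi_1'-\xi_2'))(D_1-D_2)\big]=2\,\mathbb E\big[(g_\nu^{(t)}(\xi_1)-g_{\nu'}^{(t)}(\xi_1'))D_1\big]=0.$$

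The integrand on the left is nonnegative and vanishes only when $D_1=D_2$. Thus $\xi-\xi'$ is constant, and centering makes it zero.

The marginals therefore agree, and so do the functions $g^{(t)}$. Inverting these functions gives $\nu=\nu'$. ∎

#### 7.1.3 Proof of Theorem 3.1(1)

*Approximation error.* We have $0\le R\le I$ and

$$\|(I-R)f\|^2\le\langle f,(I-R)f\rangle=\min_\theta\big\{\|f-\Phi\theta\|^2+\|\theta\|_2^2/r\big\}.$$

By Lemma 4.1, the right side tends to zero for each $f$. So $R\to I$ strongly. A fixed finite product of strongly convergent contractions converges strongly. Inserting $R$ in the formula for $m_k(\mu)$ therefore changes it by $o(1)$.

*Sampling error.* A quantity in (4) depends on games within distance $r+1$ of $i$. Expose the random matchings along these games one at a time. The probability of meeting a team twice is at most $CL^2/N$. Otherwise, the conditional expectation given $G$ is the desired matrix entry.

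Given $G$, the quantities for teams at distance greater than $2r+2$ are independent. Each average therefore has conditional variance at most $CL^2/N$, and expected absolute error at most $N^{-1/2+o(1)}$.

The matrices have dimension at most $2^{r+1}$, and $\|J\|\le r$. By the resolvent identity, the error in $J$ is also at most $N^{-1/2+o(1)}$ in probability. The same holds for any fixed product of these matrices. Consequently, for each fixed $k$, we have $\hat m_k\to m_k(\mu)$ in probability, and

$$\sum_\alpha|A_k(\alpha)|\le N^{o(1)},\qquad \sum_\alpha|\hat A_k(\alpha)-A_k(\alpha)|\to0\ \text{ in probability}.\tag{8}$$

*Conclusion.* It follows that $d(\hat m,m(\mu))\to0$ in probability. Truncating the sum costs $o(1)$, so

$$d(m(\hat\mu),m(\mu))\le2d(\hat m,m(\mu))+\min_{\nu\in\mathcal P_N}d(m(\nu),m(\mu))+o(1)\to0$$

in probability. The centered laws form a compact set, so the map in Lemma 4.2 has a continuous inverse. Hence $W(\hat\mu,\mu)\to0$ in probability, and in expectation because $W$ is bounded.

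Computing the averages in (4) takes $N^{1+o(1)}$ operations. The remaining steps take $N^{o(1)}$. ∎

### 7.2 Prediction

#### 7.2.1 Proof of Lemma 4.3

As a function of one team's trajectory, the likelihood is proportional to

$$f(x)=\prod_t\sigma(y_t(x_t-z_t))\ge\sigma(-2B)^T$$

for some $z\in X$. Each factor is analytic and bounded by one on the strip $|\mathrm{Im}\,x_t|\le\pi/2$, where $\pi$ is the usual constant.

An analytic function bounded by one inside the Bernstein ellipse of parameter $\varrho>1$ has $k$-th Chebyshev coefficient at most $2\varrho^{-k}$ in absolute value [20, Theorem 8.1]. Thus the tensor Chebyshev coefficients of $f$ on $X$ are bounded by $2^T\varrho^{-|k|}$, for some $\varrho=\varrho(B)>1$.

Group laws by rounding their Chebyshev moments of order $|k|\le C\log N$ to multiples of $N^{-2}$. There are at most $\exp(C(\log N)^{T+1})$ groups. Let $\mathcal N$ contain one law from each.

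For two laws $\nu,\nu'$ in the same group, the coefficient bound gives $|\int f\,d(\nu'-\nu)|\le CN^{-2}$. The lower bound on $f$ then gives $\int f\,d\nu'\le(1+CN^{-2})\int f\,d\nu$.

Replace $\nu'$ by $\nu$ for one team at a time. This yields $p_{\nu'}\le Cp_\nu\le C|\mathcal N|q$. ∎

#### 7.2.2 Reversing One Outcome

Fix any law $\mu$ on $X$ and any schedule. Put $p=p_\mu$ and $\ell=\log(p/q)$. Let $y^e$ be $y$ with the outcome of game $e$ reversed, and set $\delta_e(y)=\ell(y^e)-\ell(y)$.

**Lemma 7.1.** $\sum_e\mathbb E_p\,\delta_e(Y)^2\le C\sqrt N(\log N)^{T+1}$.

Identity (10) below is a discrete counterpart of the relation between relative entropy and mismatched estimation [21].

*Proof.* Both $p$ and $q$ are mixtures of Bradley-Terry laws with scores in $[-B,B]$. Therefore

$$e^{-2B}\le p(y^e)/p(y)\le e^{2B},\tag{9}$$

and the same holds for $q$. In particular, $|\delta_e|\le4B$.

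Consider

$$D=\sum_e\left(\frac{\mathbb P(Y^e\mid\beta)}{\mathbb P(Y\mid\beta)}-1\right).$$

Given $\beta$, its terms are independent, centered, and bounded by $e^{2B}$. Under $\mu$, its conditional mean given $Y=y$ is

$$s_p(y)=\sum_e\big(p(y^e)/p(y)-1\big).$$

Under $Q$, its conditional mean is the analogous function $s_q$. Jensen's inequality and Hoeffding's lemma give

$$\mathbb E_ps_p^2\le CN,\qquad \mathbb E_q\exp(s_q/\sqrt N)\le C.$$

The change of variables $y\mapsto y^e$ gives

$$\mathbb E_pe^{\delta_e}=\mathbb E_p\frac{q(Y^e)}{q(Y)},\qquad \mathbb E_p\delta_e=\sum_y(p(y^e)-p(y))\ell(y).$$

Summing over games,

$$\sum_e\mathbb E_p(e^{\delta_e}-1-\delta_e)=\mathbb E_ps_q-\mathbb E_p(s_p\ell).\tag{10}$$

By Lemma 4.3,

$$\mathbb E_ps_q\le\sqrt N\log\mathbb E_p\exp(s_q/\sqrt N)\le\sqrt N(I_N+C).$$

Also $\ell\le I_N$, and $\mathbb P_p(\ell<-x)\le e^{-x}$ for $x>0$. Hence $\mathbb E_p\ell^2\le I_N^2+2$.

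By Cauchy-Schwarz, the right side of (10) is at most $C\sqrt N(I_N+1)$. Finally, $e^\delta-1-\delta\ge e^{-4B}\delta^2/2$ for $|\delta|\le4B$. ∎

#### 7.2.3 Proof of Theorem 5.1

The minimum is attained by the conditional distributions of $p$. The excess loss of $q$ at game $e$ is the expected relative entropy between two Bernoulli laws whose log-odds differ by $|\delta_e|$.

This relative entropy is at most $\delta_e^2/8$, because the second derivative of $\log(1+e^x)$ is at most $1/4$. Average over games and apply Lemma 7.1. ∎

### 7.3 Proof of Theorem 3.1(2) and (3)

Choose $i$ uniformly and independently of everything else, and draw $c=(c_1,\dots,c_T)$ as in Section 4.3. Conditioning on outcomes below includes conditioning on $(G,i,c)$.

Let $\mathcal E$ be the set of games involving a team in $U$. Let $\mathcal F$ consist of $\mathcal E$ and the games of $i$. Counting teams within distance $r+1$ gives

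$$|\mathcal F|\le L,\qquad \mathbb P(e\in\mathcal F\mid G)\le L/N\quad\text{for every game }e.\tag{11}$$

Write $u_t$ and $u_t'$ for the round-$t$ opponents of $i$ and $c_t$. List $i$, all $u_t$, all $u_t'$, and the endpoints of all paths used to define $U$, including paths of length zero. Let $\mathcal G$ be the event that this list has no repetitions. Exposing the matchings gives $\mathbb P(\mathcal G^c)\le CL^2/N$.

Define $Z_\alpha^\mu$ as we defined $Z_\alpha^Q$, with the true model in place of $Q$ and $\nu=\mu$.

**Step 1: $Q$ predicts the withheld games.** For $F\subset\mathcal F$, let $Y^F$ be $Y$ with the outcomes in $F$ reversed. Reversing them one at a time gives

$$\Delta:=\max_{F\subset\mathcal F}|\ell(Y^F)-\ell(Y)|\le\sum_{F\subset\mathcal F}\sum_{e\in\mathcal F}|\delta_e(Y^F)|.$$

By (9), given $(G,i,c)$, the law of $Y^F$ has density at most $e^{2BL}$ with respect to the law of $Y$. Using (11), Cauchy-Schwarz and Lemma 7.1, we get

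$$\mathbb E\Delta\le C^L\,\frac LN\,\mathbb E\sum_e|\delta_e(Y)|\le N^{-1/4+o(1)}.$$

The conditional laws of $Y_{\mathcal F}$ given $Y^\circ$ under $p$ and $q$ have likelihood ratio between $e^{-2\Delta}$ and $e^{2\Delta}$. Their total variation distance is therefore at most $2\Delta$.

The teams in $U$ occur in no retained game. Given $\nu$ and $Y^\circ$, their trajectories are i.i.d. with law $\nu$ and independent of the other trajectories. Hence, on $\mathcal G$, both $Z_\alpha^\mu(u',y)$ and $Z_\alpha^Q(u',y)$ are conditional probabilities of the same event about $Y_{\mathcal F}$. This event is the intersection over $t$ of the events (6) with $(c,a,b,y)=(c_t,a_t,b_t,y_t)$. Thus

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\max_{\alpha,y}|Z_\alpha^Q(u',y)-Z_\alpha^\mu(u',y)|\Big]\le N^{-1/4+o(1)}.\tag{12}$$

**Step 2: Exchanging opponents.** We use a switching argument, a standard tool for random regular graphs [22]. On $\mathcal G$, for every $t$, replace the round-$t$ games $\{i,u_t\}$ and $\{c_t,u_t'\}$ by $\{i,u_t'\}$ and $\{c_t,u_t\}$.

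No path defining $U$ uses one of these games. The operation therefore preserves $U$, the event $\mathcal G$, and the retained games, while exchanging $u$ and $u'$. It is an involution, so it preserves the uniform distribution on $\mathcal G$.

The law of $Y^\circ$ depends only on the retained games. The functions $Z_\alpha^Q(\cdot,\cdot)$ and $Z_\alpha^\mu(\cdot,\cdot)$ depend only on those games and their outcomes. Hence (12) also holds with $u$ in place of $u'$.

**Step 3: Recovering posterior moments.** Fix $k$. Strong convergence of $R$ gives $F_k^r\to F_k$ pointwise. The convergence is uniform, because these functions are Lipschitz in $z$ with a constant independent of $r$.

Put $z_t=\beta_{u_t}^{(t)}$ and

$$\Psi_k=\mathbb E_\mu[F_k(z,y)\mid Y^\circ]\big|_{y=y_i}.$$

By (7), (8) and Step 2, $\hat\Psi_k-\Psi_k\to0$ in probability. Moreover $\Psi_0\ge\sigma(-2B)^T$.

Given $Y^\circ$, the trajectory $\beta_i$ has law $\mu$ and is independent of all other trajectories. On $\mathcal G$, the outcomes outside $\mathcal E$ are exactly $Y^\circ$ and $y_i$. Bayes' formula therefore gives $\Psi_k/\Psi_0=\mathbb E_\mu[\phi_k^\mu(\beta_i)\mid Y_{-\mathcal E}]$ on $\mathcal G$. So

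$$\hat\Psi_k/\hat\Psi_0-\mathbb E_\mu[\phi_k^\mu(\beta_i)\mid Y_{-\mathcal E}]\to0\quad\text{in probability}.\tag{13}$$

**Step 4: Withholding $\mathcal E$ has a vanishing cost.** Obtain $\tilde Y$ from $Y$ by replacing the outcomes in $\mathcal E$ with independent fair coins. Condition on $(G,\beta)$ and average over $c$. The density of $\tilde Y$ with respect to $Y$ is

$$\mathbb E_c\prod_{e\in\mathcal E(c)}\frac1{2\,\mathbb P(y_e\mid\beta)}.$$

Compute its second moment using an independent copy $c'$ of $c$. A game in just one of $\mathcal E(c)$ and $\mathcal E(c')$ contributes a factor one. A game in both contributes at most $C$. By (11), the second moment is at most

$$1+C^L\,\mathbb P\big(\mathcal E(c)\cap\mathcal E(c')\ne\emptyset\mid G\big)\le1+C^LL^2/N=1+o(1).$$

Hence the laws of $(G,i,\beta,\tilde Y)$ and $(G,i,\beta,Y)$ differ by $o(1)$ in total variation.

Write $\phi=\phi_k^\mu(\beta_i)$, $\tau(Y)=\mathbb E_\mu[\phi\mid Y]$ and $\tau^\circ=\mathbb E_\mu[\phi\mid Y_{-\mathcal E}]$. The function $\tau$ does not depend on $c$. The randomized estimator $\tau(\tilde Y)$ uses only the outcomes $Y_{-\mathcal E}$, so

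$$\mathbb E(\phi-\tau^\circ)^2\le\mathbb E(\phi-\tau(\tilde Y))^2=\mathbb E(\phi-\tau(Y))^2+o(1).$$

By orthogonality, $\mathbb E(\tau(Y)-\tau^\circ)^2\to0$. Together with (13), this shows that, for every $k$,

$$\hat\Psi_k/\hat\Psi_0-\int\phi_k^\mu\,d\rho_i\to0\quad\text{in probability}.$$

**Step 5: From moments to laws and rankings.** By part 1, $\|\phi_k^{\hat\mu}-\phi_k^\mu\|_\infty\to0$ in probability for every $k$. The criterion in step 4 of Section 4.3 thus tends to zero at $\rho_i$, and hence also at its minimizer $\rho$. Therefore

$$d\Big(\big(\textstyle\int\phi_k^\mu\,d\rho\big)_k,\big(\int\phi_k^\mu\,d\rho_i\big)_k\Big)\to0\quad\text{in probability}.$$

The functions $\phi_k^\mu$ span a dense subspace of $C(X)$. The displayed distance is therefore a continuous metric on the compact set of laws on $X$, and is uniformly equivalent to $W$. Hence $\mathbb EW(\rho,\rho_i)\to0$. Convexity of $W$ allows us to average over $c$. Since $i$ is uniform, this proves part 2.

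Let $\hat\beta_i$ be the mean of $\hat\rho_i$. If $\hat\beta_i^{(t)}\ge\hat\beta_j^{(t)}$, then

$$(\bar\beta_j^{(t)}-\bar\beta_i^{(t)})_+\le W(\hat\rho_i,\rho_i)+W(\hat\rho_j,\rho_j).$$

Substituting this in (2) proves part 3. ∎

### 7.4 Proof of Theorem 3.2

#### 7.4.1 Two Laws with Different Optimal Rankings

The example confounds short-lived variation with game noise, as frailty models do in survival analysis [13]. Let all $\xi_i$ and $\eta_i^{(s)}$ be independent uniform signs. For a small $\varepsilon\in(0,B/2)$, define

$$\mu_0:\ \beta_i^{(s)}=\theta\xi_i,\qquad\qquad \mu_1:\ \beta_i^{(s)}=\varepsilon\xi_i+\tfrac B2\eta_i^{(s)}.$$

Choose $\theta$ so that

$$\tanh\theta=\kappa:=\mathbb E\tanh\big(\varepsilon+\tfrac B4(\eta-\eta')\big)\in(0,\varepsilon],$$

where $\eta,\eta'$ are independent uniform signs. For small $\varepsilon$, we have $\theta\le B$.

Under $\mu_1$, the score determines $\xi_i$. So $\mu_1$ is a stationary reversible Markov chain, whose transition operator is conditional expectation given $\xi_i$.

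Each $\eta_i^{(s)}$ enters exactly one game. Under either law, the games are therefore independent given $\xi$, with

$$\mathbb P(i\text{ beats }j\mid\xi)=\tfrac12+\tfrac\kappa4(\xi_i-\xi_j).$$

Thus the two distributions of $Y$ coincide.

Under $\mu_0$, condition on $Y$ and on all signs other than $\xi_i$. The log-odds of $\xi_i=1$ are $\kappa\sum_sy_i^{(s)}+O(\kappa^2)$, uniformly in the conditioning. Hence

$$\bar\beta_i^{(t)}=\frac{\theta\kappa}2\Big(\sum_sy_i^{(s)}+O(\kappa)\Big).$$

Under $\mu_1$, condition on $Y$ and on all signs other than $\eta_i^{(t)}$. The likelihood of $\eta_i^{(t)}$ is proportional to $\sigma(y_i^{(t)}(B\eta_i^{(t)}/2+x))$ for some $|x|\le2B$. Its conditional mean, multiplied by $y_i^{(t)}$, is therefore at least a constant $c_B>0$. Hence

$$y_i^{(t)}\bar\beta_i^{(t)}\ge Bc_B/2-\varepsilon.$$

Fix $\varepsilon$ small enough in terms of $B$ and $T$. The last two displays give the stated oracle rankings, with gaps of at least some $\gamma=\gamma(B,T)>0$.

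Since $T\ge3$, the oracles disagree about a team that wins only in round $t$ and a team that loses only in round $t$. Two teams that never meet have these records with probability at least $\sigma(-2B)^{2T}$. Any ranking contradicts one of the oracles on every such pair. By (2), the two regrets sum to at least

$$\gamma\,\sigma(-2B)^{2T}\,\frac{N-1-T}N\ge\frac\gamma2\,\sigma(-2B)^{2T}.\qquad\blacksquare$$

#### 7.4.2 Laws with a Positive Density

We use a gauge transformation, in the sense of graphical models [7]. The function $g_\mu^{(t)}$ is analytic, bounded and nonconstant on $\mathbb R$, so it is not affine on $[-B,B]$. Let $\omega$ be its residual after projection onto affine functions in $L^2([-B,B],dx)$. Then

$$\int\omega=\int x\,\omega=0,\qquad \int\omega\,g_\mu^{(t)}>0.$$

Put $A(x,z)=2\sigma(x-z)-1$ and $h(x)=\int A(x,z)\omega(z)\,dz$. Define the signed kernel

$$\mathcal K(x,dz)=\delta_x(dz)+\varepsilon h(x)\omega(z)\,dz.$$

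It has total mass one. Since $A$ is antisymmetric,

$$\iint A(z,z')\,\mathcal K(x,dz)\,\mathcal K(x',dz')=A(x,x')+\varepsilon h(x')h(x)-\varepsilon h(x)h(x')=A(x,x').$$

Applying $\mathcal K$ to both scores in a game thus preserves both outcome probabilities.

Let $\nu$ be obtained from $\mu$ by applying $\mathcal K$ to coordinate $t$. For small $\varepsilon>0$, the bounds on the density of $\mu$ make $\nu$ a probability measure. It is centered because $\int\omega=\int x\,\omega=0$. Its $t$-th marginal density differs from that of $\mu$ by

$$\varepsilon\,\omega\,\mathbb E_\mu h(\beta^{(t)})=-2\varepsilon\,\omega\int\omega\,g_\mu^{(t)},$$

which is not identically zero. So $\nu\ne\mu$.

Every round-$t$ score occurs in exactly one game. We can therefore integrate out $\mathcal K$ one game at a time, which gives $p_\nu=p_\mu$ on every schedule. ∎
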